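\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Et}{\mathbb E_t}
\newcommand{\ind}{\mathbb I}
\newcommand{\order}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Val}{\mathcal R}
\newcommand{\rr}{\mathsf r}
\newcommand{\ellhat}{\widehat\ell}
\newcommand{\Lhat}{\widehat L}
\newcommand{\Ber}{\mathrm{Ber}}
\allowdisplaybreaks

\title{Determining the Minimax First-Order Regret in Adversarial MDPs:\\ The Logarithm Cannot Be Removed}
\author{Claude}
\date{Autonomous unpublished manuscript}

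\begin{document}
\maketitle

\begin{abstract}
First-order regret bounds scale with the loss $L^\star$ of the best policy instead of the number of rounds $T$. For $K$-armed bandits, \citet{zhang2026mab} recently obtained $\order(\sqrt{KL^\star}+K)$, with no logarithmic factor. For episodic Markov decision processes (MDPs) with $S$ states, $A$ actions, known transitions, and bandit feedback, the best upper bound has leading term $\order(\sqrt{SAL^\star\log T})$, and the best lower bound is $\Omega(\sqrt{SAL^\star})$. We show that in MDPs the logarithm is necessary, even against an oblivious adversary. Against adaptive adversaries we also find the leading constant: over a wide range of parameters with $S,A\to\infty$, the minimax pseudo-regret subject to $L^\star\le L$ is
\[
 (1+o(1))\sqrt{2SAL\log(T/L)} .
\]
We further show that removing the dependence on $T$ has a polynomial price. Up to logarithms of $S$ and $A$, the best bound that holds for all $T$ is $S\sqrt{AL}+S^2A$ for every $L>0$, although $SA$ suffices when $L=0$. The lower bounds route initial states of geometrically decreasing probability through one shared network, which makes the learner search the same state-action pairs again at every scale.
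\end{abstract}

\section{Introduction}

This paper concerns first-order regret in episodic MDPs with adversarial losses and bandit feedback. A learner runs one policy in each of $T$ episodes and sees only the losses along its own trajectory. A first-order, or small-loss, guarantee bounds its regret in terms of the cumulative loss $L^\star$ of the best fixed policy.

The most general route to such guarantees is the log-barrier regularizer \citep{foster2016,wei2018,lee2020}, whose bounds carry a factor $\sqrt{\log T}$. In several models this factor has turned out to be an artifact. For $K$-armed bandits, \citet{zhang2026mab} achieves the optimal rate $\order(\sqrt{KL^\star}+K)$ by fixed-point sampling, and proposes extending the approach to richer feedback models. For combinatorial semi-bandits with $d$ coordinates, \citet{bubeck2020} obtain a leading term $\sqrt{dL^\star}$ up to logarithms that do not involve $T$, given a bound on $L^\star$. This covers deterministic MDPs with a fixed initial state.

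For general MDPs with $S$ states in total, $A$ actions, and known transitions, the gap has remained. \citet{li2026data} prove an upper bound with leading term $\order(\sqrt{SAL^\star\log T})$ and a lower bound of $\Omega(\sqrt{SAL^\star})$. These bounds do not even tell us whether the minimax regret stays near $\sqrt{SAL^\star}$ when $L^\star$ is held fixed and $T$ grows. This raises two questions:
\begin{center}
\emph{What is the minimax first-order regret in adversarial MDPs?\\ What does it cost to make the guarantee independent of $T$?}
\end{center}

We answer both. Let $L$ be a bound on $L^\star$, and let $H$ bound the episode length. Our lower bounds need only $H\ge3\lceil\log_AS\rceil+1$, which is $H\ge4$ when $A\ge S$.
\begin{itemize}
\item \emph{The logarithm is necessary.} An oblivious adversary can force regret $\Omega(\sqrt{SAL\log(T/L)})$, provided that $L\ge SA\log_2(T/L)$ and $\log(T/L)$ is below a threshold that is nearly linear in $S$ (Theorem~\ref{thm:oblivious}). The hard MDP has deterministic transitions. Only its initial state is random.
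\item \emph{The minimax regret has an exact asymptotic formula.} Against adaptive adversaries, and under the conditions of Corollary~\ref{cor:sharp} with $A\to\infty$, it is asymptotic to the solution $R$ of
\[
 (L+R)\log(1+R/L)-R=SA\log(T/L).
\]
This gives $\sqrt{2SAL\log(T/L)}$ for large $L$, and $SA\log T/\log(SA\log T)$ for $L=1$.
\item \emph{Independence of $T$ costs a polynomial factor.} For every $L>0$, the supremum over $T$ of the minimax regret is $S\sqrt{AL}+S^2A$, up to logarithms of $S$ and $A$ (Corollary~\ref{cor:free}). Hence no algorithm has regret $\sqrt{SAL^\star}\cdot\mathrm{polylog}(S,A,H,L^\star)+\mathrm{poly}(S,A,H)$.
\end{itemize}
To our knowledge, these are the first first-order lower bounds for this problem that grow with $T$ when $L$ is fixed. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} gives the two matching algorithms.

\subsection{Related work}

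The worst-case regret of $K$-armed bandits is $\Theta(\sqrt{KT})$ \citep{auer2002,audibert2009}. First-order bounds were developed by \citet{allenberg2006,neu2015,foster2016,wei2018,pogodin2020,bubeck2020} and \citet{zhang2026mab}. The matching lower bound is due to \citet{gerchinovitz2016}. Several methods reduce the probability of poorly observed actions in a self-consistent way. These include the truncation of \citet{allenzhu2018}, the recursive freezing of \citet{lykouris2018}, and the fixed-point rules of \citet{zhang2026mab} and \citet{zhang2026graph}. Our second algorithm adapts the last two to occupancy measures.

Adversarial MDPs were introduced by \citet{evendar2009}. Our first algorithm uses the occupancy-measure approach of \citet{zimin2013}. \citet{lee2020} proved small-loss bounds for MDPs, and \citet{li2026policy} did so with policy optimization under unknown transitions. The closest work to ours is \citet{li2026data}, whose $\sqrt{\log T}$ gap we close. Our lower bounds apply a fortiori when transitions are unknown. They contrast with stochastic episodic reinforcement learning, where \citet{zamir2026} recently removed the logarithmic factors from the leading term of the worst-case regret.

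The lower bounds use three classical tools: the hidden-arm construction of \citet{auer2002}, the change of measure of \citet{lai1985}, and the butterfly network \citep{leighton1992}. \citet{chase2025} used an adaptive adversary to prove a tight pseudo-regret lower bound for bandits with expert advice, with a different construction.

\section{Preliminaries}

We consider layered MDPs with at most $S\ge2$ states in total, at most $H$ layers, and $A\ge2$ actions per state. An episode starts at a random state of the first layer, and each action moves the learner to the next layer. The episode ends after an action in the last layer. The initial distribution and the transitions are known. A fixed initial state can be arranged by adding one state and one layer.

We index state-action pairs by $i$. Before episode $t$, the adversary chooses losses $\ell_{t,i}\in[0,1]$, possibly at random and depending on earlier episodes. The learner then runs a policy, observes the losses of the pairs it visits, and pays their sum $Y_t$. Let $x_i^\pi$ be the probability that policy $\pi$ visits $i$. As in \citet{zhang2026mab}, we measure pseudo-regret:
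\[
 L^\star\triangleq\min_\pi\E\Big[\sum_{t=1}^T\ip{x^\pi}{\ell_t}\Big],
 \qquad
 \Reg_T\triangleq\E\Big[\sum_{t=1}^TY_t\Big]-L^\star .
\]
The vectors $x^\pi$ form a polytope $\mathcal X$ whose vertices come from deterministic policies. For $L>0$, the \emph{minimax first-order regret} is
\[
 \Val(L,T)\triangleq\sup_{\text{MDP}}\ \inf_{\text{learner}}\ \sup_{\text{adversary}:\,L^\star\le L}\Reg_T .
\]
The learner may know $L$ and $T$, and we suppress the dependence on $S,A,H$.

\paragraph{The rate function.}
For $L,\Gamma>0$, let $\rr(L,\Gamma)$ be the unique $R>0$ with
\begin{equation}
 \int_0^R\log(1+s/L)\,ds=(L+R)\log(1+R/L)-R=\Gamma .
 \label{eq:rate}
\end{equation}
The middle expression equals $\max_{\eta>0}\{(L+R)\log(1+\eta)-\eta L\}$. Therefore
\begin{equation}
 \rr(L,\Gamma)=\min_{\eta>0}\Big\{\frac{\eta L+\Gamma}{\log(1+\eta)}-L\Big\},
 \label{eq:variational}
\end{equation}
with minimizer $\eta=\rr(L,\Gamma)/L$. So $\rr$ is nondecreasing and concave in $\Gamma$, and $\rr(L,a\Gamma)\ge a\,\rr(L,\Gamma)$ for $a\in(0,1]$. Bounding the integrand in \eqref{eq:rate} shows that $R=\rr(L,\Gamma)$ satisfies
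\begin{equation}
 \sqrt{2L\Gamma}\le R\le\sqrt{2L\Gamma}+2\Gamma,
 \qquad
 \Gamma\le R\log(1+R/L).
 \label{eq:rate-bounds}
\end{equation}
When $\Gamma/L\to\infty$, we have $\rr(L,\Gamma)\sim\Gamma/\log(\Gamma/L)$.

\paragraph{Notation.}
Throughout, $D\triangleq\lceil\log_AS\rceil$ and $\Lambda\triangleq\log(T/L)$. We write $\Et$ for expectation given the first $t-1$ episodes and $\ell_t$, and $B_\Psi$ for the Bregman divergence of $\Psi$.

\section{A Sharp First-Order Lower Bound via Reusing Arms}
\label{sec:lower}

Section~\ref{sec:reuse} builds the hard MDP and shows that the logarithm is necessary. Section~\ref{sec:constant} refines the adversary to obtain the exact constant, and Section~\ref{sec:lower-proof} chooses its parameters.

\subsection{From One Bandit Problem to Many}
\label{sec:reuse}

A $K$-armed bandit problem with loss budget $L/J$ forces regret of order $\sqrt{KL/J}$. If we could play $J$ such problems on the \emph{same} arms, the total would be $\sqrt{KLJ}$. In a bandit this fails, since the comparator can use only one of the $J$ good arms.

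In an MDP, one policy can send $J$ initial states to $J$ different arms. We give these states geometrically decreasing probabilities and devote one stage to each. After a stage, we make the route of its initial state free and charge a toll for entering that route from elsewhere. The next initial state then dominates the remaining loss and faces a fresh search. Each stage is longer than the last by a constant factor, so about $\log(T/L)$ stages fit. We need a network in which the routes used so far block few arms.

\begin{lemma}
\label{lem:network}
Let $\alpha\in(0,1)$ and $S\ge64D^2/\alpha^2$. There is an MDP with deterministic transitions, at most $S$ states, and $3D+1$ layers that has the following properties.
\begin{enumerate}
\item Its first layer contains $F\ge\alpha^2S/(64D^2)$ distinguished states, called \emph{sources}.
\item Its last layer contains $K\ge(1-\alpha)S(A-1)$ state-action pairs, called \emph{arms}.
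\item There is a designated \emph{route} from each source to each arm. If some sources have been assigned one route each, then any other source has routes to at least $(1-\alpha)K$ arms that avoid every state on the assigned routes.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:network}. Both lower bounds use this MDP in the following way.

\paragraph{Targets.}
Order the sources. For each source in turn, draw a \emph{target} uniformly among the arms whose routes avoid the routes chosen earlier. The chosen routes share no state, so one deterministic policy $\pi^\circ$ follows them all.

\paragraph{Losses.}
At any time, some sources are \emph{retired}. A state is \emph{closed} if it lies on the chosen route of a retired source. An arm is \emph{live} if its state is not closed. A \emph{toll} is a state-action pair leading from a state that is not closed to one that is. Tolls have loss one, live arms have independent Bernoulli losses, and all other pairs have loss zero.

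A \emph{pull} is a visit to a live arm, so an episode contains at most one pull. An episode is \emph{charged} if it contains a toll or a pull. Two facts follow from the definitions.
\begin{itemize}
\item[(P1)] Under any policy, every episode that starts at an unretired source is charged.
\item[(P2)] The policy $\pi^\circ$ pays nothing from a retired source. From an unretired source, it pays only the loss of that source's target.
\end{itemize}

\begin{theorem}
\label{thm:oblivious}
Let $H\ge3D+1$, and let $J$ be an integer with
\[
 1\le J\le\min\Big\{\log_2\frac TL,\ \frac{S}{256D^2},\ \frac{L}{SA}\Big\}.
\]
There is an MDP in which every learner has $\Reg_T\ge\sqrt{SALJ}/1200$ on some deterministic sequence of binary losses with $L^\star\le L$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:network} with $\alpha=1/2$. Give source $j<J$ probability $2^{-j}$, and give source $J$ probability $2^{1-J}$. Set $n=\lfloor L/J\rfloor\ge SA$ and $\epsilon=\sqrt{SA/n}/200$.

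Stage $j$ lasts $2^{j-1}n$ episodes. During it, sources $1,\ldots,j-1$ are retired, the target of source $j$ has mean $1/2-\epsilon$, and the other live arms have mean $1/2$. The $J$ stages take fewer than $2^JL\le T$ episodes, and all later losses are zero.

In stage $j$, the unretired sources have total probability $2^{1-j}$, and source $j$ has at least half of it. By (P2), the sum of $\ip{x^{\pi^\circ}}{\ell_t}$ over the stage is at most $n$ for every realization, and its expectation is at most $n/2-\epsilon n/2$. In particular, every realized sequence has $L^\star\le Jn\le L$.

Now condition on the earlier targets and stages. The current target is uniform on a set of $K'\ge SA/8\ge32$ arms. Let $N_i$ count the pulls of arm $i$ among the first $2n$ pulls of the stage. Let $\E_i$ denote expectation when $i$ is the target, and $\E_0$ when all live arms have mean $1/2$. Since $\mathrm{KL}(\Ber(\frac12)\|\Ber(\frac12-\epsilon))\le4\epsilon^2$, the chain rule and Pinsker's inequality give
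\[
 \E_i[N_i]\le\E_0[N_i]+2n\sqrt{2\epsilon^2\E_0[N_i]} .
\]
Averaging over $i$, the number $G$ of target pulls among the first $2n$ pulls satisfies
\[
 \E[G]\le2n\Big(\frac1{K'}+2\epsilon\sqrt{\frac n{K'}}\Big)\le\frac n8 .
\]

Let $N$ be the number of charged episodes in the stage, and let $N^\circ$ be the number that start at unretired sources. Then $N\ge N^\circ$ by (P1), and $N^\circ$ is binomial with mean $n$. The total number of target pulls is at most $G+(N-N^\circ)+[N^\circ-2n]_+$. Also $\E[N^\circ-2n]_+\le\mathrm{Var}(N^\circ)/(4n)\le1/4$. The learner's expected loss in the stage is therefore at least
\[
 \frac n2+\Big(\frac12-\epsilon\Big)\E[N-N^\circ]-\epsilon\Big(\frac n8+\frac14\Big)\ge\frac n2-\frac{\epsilon n}4 .
\]
The expected regret over all stages is at least $J\epsilon n/4\ge\sqrt{SALJ}/1200$, since $n\ge L/(2J)$. Some realized loss sequence does at least as well as this average.
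\end{proof}

\subsection{Deriving the Exact Constant}
\label{sec:constant}

To lose nothing in the constant, we give each stage $k$ sources and retire each of them soon after the learner finds its target. The following heuristic guides the construction.

Suppose targets have mean $\theta\mu$ and other arms have mean $\mu$, where $\mu$ is small. One pull provides about $\mu\varphi(\theta)$ nats of evidence, where
\[
 \varphi(\theta)\triangleq\log(1/\theta)-1+\theta .
\]
To find all but a fraction $e^{-c}$ of the targets, the learner must collect about $c$ nats on almost every arm. This costs it loss $Kc/\varphi(\theta)$ and shrinks the unretired probability by a factor $e^{-c}$. With $\Lambda$ nats available in total, the learner pays $K\Lambda/\varphi(\theta)$, and $\pi^\circ$ pays $\theta$ times as much. Setting these two losses equal to $L+R$ and $L$ gives \eqref{eq:rate} with $\Gamma=K\Lambda$.

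We now make this precise. Fix $\zeta\in(0,1/100]$. For $\mu,\beta\in(0,1]$, $\theta\in[0,1)$, and an integer $b\ge1$, call $(\mu,\theta,b)$ \emph{$\beta$-ambiguous} if an i.i.d.\ $\Ber(\mu)$ sequence has the following property with probability at least $1-\zeta/8$: every prefix of length less than $b$ is at least $\beta$ times as likely under $\Ber(\theta\mu)$ as under $\Ber(\mu)$.

\begin{lemma}
\label{lem:search}
Let $(\mu,\theta,b)$ be $\beta$-ambiguous, and set $\rho=\zeta\beta/4$. Let $k,K,n$ be positive integers with
\begin{equation}
 8ke^{-\rho k/4}\le\zeta,\qquad K\ge8k/\zeta,\qquad Kb/4\le n\le(1-\zeta)Kb .
 \label{eq:search-conditions}
\end{equation}
Among $K$ arms, a uniformly random set of $k$ are good. Pulls return independent $\Ber(\theta\mu)$ samples on good arms and $\Ber(\mu)$ samples on the others. A searcher makes at most $n$ adaptive pulls, and learns whether an arm is good upon pulling it for the $b$-th time. With probability at least $1-\zeta$, at least $\rho k$ good arms are pulled fewer than $b$ times.
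\end{lemma}

The proof is in Appendix~\ref{app:search}. The next lemma runs this search $J$ times in one MDP.

\begin{lemma}
\label{lem:stages}
Take the MDP of Lemma~\ref{lem:network} with $\alpha\le1/(2k)$, and assume the conditions of Lemma~\ref{lem:search}. Let $\xi\in(0,\zeta]$ and $\lambda=\xi\rho/2$. Suppose that the integer $J\ge1$ satisfies
\begin{equation}
 kJ\le F,\qquad Jn\xi\le L,\qquad J\log\frac1{\zeta\lambda}\le\Lambda .
 \label{eq:stage-conditions}
\end{equation}
Then there is an initial distribution such that, for every learner, some adversary achieves
\[
 L^\star\le(\theta+\xi)\mu Jn,
 \qquad
 \Reg_T\ge(1-5\zeta)(1-\theta)\mu Jn .
\]
\end{lemma}

\begin{proof}
Divide the first $kJ$ sources into $J$ consecutive groups of size $k$. Give group $j$ total probability $m_j\propto\lambda^{j-1}$, shared equally among its sources. Then $m_j\ge\lambda^{j-1}/2$ and $\sum_{j'>j}m_{j'}\le2\lambda m_j=\xi\rho m_j$.

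At the start of stage $j$, all earlier groups are retired. The targets of group $j$ have mean $\theta\mu$ while they are live, and the other live arms have mean $\mu$. A source of group $j$ is retired once its target has been pulled $b$ times in the stage. The stage ends after $n$ charged episodes. It also ends, and is said to \emph{abort}, as soon as fewer than $\rho k$ sources of the group are unretired. After stage $J$, all losses are zero. For the analysis, we extend the learner arbitrarily beyond episode $T$.

\emph{Duration.} In an episode of stage $j$, let $m$ be the probability of the unretired sources of group $j$, and let $m'$ be the probability of the later groups. Then $m\ge\rho m_j\ge\lambda^J/\xi$ and $m'\le\xi m$. By (P1), the episode is charged with conditional probability at least $m+m'$. The expected total duration is thus at most
\[
 Jn\xi\lambda^{-J}\le\zeta L(\zeta\lambda)^{-J}\le\zeta T .
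\]
So all stages end by episode $T$ with probability at least $1-\zeta$.

\emph{Aborts.} Condition on the targets of the groups before $j$ and on the history before stage $j$. Given those targets, this history is independent of the later targets. Each $k$-tuple of distinct arms is then the target tuple of group $j$ with probability at most $((1-\alpha)K)^{-k}\le2K^{-k}$. This is at most twice its probability under the uniform law on such tuples.

The rules of stage $j$ do not involve later targets, and they make sense for any tuple of distinct arms, even if routes overlap. Under the uniform law, the searcher of Lemma~\ref{lem:search} can simulate the stage. It forwards the learner's pulls. When an arm is revealed to be good, it assigns that arm to a uniformly random unretired source of the group and retires that source. Hence the stage aborts with probability at most $\zeta$ under the uniform law, and at most $2\zeta$ under the true law.

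Let $N\le Jn$ be the number of charged episodes that occur within the $J$ stages and by episode $T$. The last two steps give $\E[N]\ge(1-3\zeta)Jn$.

\emph{Losses.} By (P2), the conditional expected loss of $\pi^\circ$ in an episode of stage $j$ is
\[
 \mu(\theta m+m')\le\mu\big(\theta+(1-\theta)\xi\big)(m+m').
\]
Summing over episodes gives, for every fixed choice of the targets,
\begin{equation}
 \E\Big[\sum_{t=1}^T\ip{x^{\pi^\circ}}{\ell_t}\Bigm|\text{targets}\Big]
 \le\mu\big(\theta+(1-\theta)\xi\big)\E[N\mid\text{targets}]\le(\theta+\xi)\mu Jn .
 \label{eq:comparator}
\end{equation}
A charged episode costs the learner at least $\mu$ in expectation, unless it pulls a current target, in which case it costs at least $\theta\mu$. Each stage has at most $kb\le\zeta n$ such pulls. So the learner's expected loss is at least $\mu\E[N]-(1-\theta)\mu\zeta Jn$. Its expected regret against $\pi^\circ$ is at least
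\[
 (1-\theta)\mu\big((1-\xi)\E[N]-\zeta Jn\big)\ge(1-5\zeta)(1-\theta)\mu Jn .
\]
Fix a choice of targets that attains at least this average. Then $\pi^\circ$ is a fixed policy, and \eqref{eq:comparator} bounds $L^\star$.
\end{proof}

Tuning this construction gives our main lower bound, which covers every $L>0$.

\begin{theorem}
\label{thm:lower}
For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. If $H\ge3D+1$, $S\ge C_\varepsilon D^2$, and $T\ge C_\varepsilon L$, then
\[
 \Val(L,T)\ge\min\left\{(1-\varepsilon)\,\rr\Big(L,\,S(A-1)\log\frac TL\Big)-SA,\ \
 \frac1{C_\varepsilon}\Big(\frac{S\sqrt{AL}}{D}+\frac{S^2A}{D^2}\Big)\right\}.
\]
\end{theorem}

The first term applies when the construction runs out of episodes, and the second when it runs out of sources. We have not tried to optimize $C_\varepsilon$.

\subsection{Proof of Theorem~\ref{thm:lower}}
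\label{sec:lower-proof}

\begin{proof}
Define the constants
\[
 \zeta=\frac{\varepsilon}{100},\qquad
 \theta_0=\Big(\frac{\zeta^2}{8e}\Big)^{1/\zeta},\qquad
 c=\frac{64}{\theta_0^2\zeta^3},\qquad
 \beta_0=e^{-(1+5\zeta)c}.
\]
Choose a positive integer $k$ with $8ke^{-\zeta\beta_0k/16}\le\zeta$, so that the first condition in \eqref{eq:search-conditions} holds for all $\beta\ge\beta_0$. Apply Lemma~\ref{lem:network} with $\alpha=\min\{\zeta,1/(2k)\}$. All these constants depend only on $\varepsilon$. Put
\[
 M=\frac{S^2A}{D^2},\qquad
 J_0=\Big\lfloor\frac Fk\Big\rfloor,\qquad
 J_1=\Big\lfloor\frac{\Lambda}{(1+6\zeta)c}\Big\rfloor,\qquad
 R^\star=\rr(L,K\Lambda).
\]
For $C_\varepsilon$ large enough, we have $K\ge8k/\zeta$, $J_0\ge1$, $cJ_1\ge(1-7\zeta)\Lambda$, and $KJ_0\ge M/C'$, where $C'$ depends only on $\varepsilon$. Moreover, $K\le SA$ and $R^\star\ge(1-\zeta)\rr(L,S(A-1)\Lambda)$. It therefore suffices to show that
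\begin{equation}
 \Val(L,T)\ge(1-14\zeta)R^\star-K
 \qquad\text{or}\qquad
 \Val(L,T)\ge(\sqrt{LM}+M)/C_\varepsilon .
 \label{eq:goal}
\end{equation}

Let $J=\min\{J_0,J_1\}$, $\Gamma=cKJ$, $R=\rr(L,\Gamma)$, and $\theta=L/(L+R)$. Then \eqref{eq:rate} reads
\begin{equation}
 (L+R)\varphi(\theta)=\Gamma .
 \label{eq:balance}
\end{equation}

\paragraph{Case 1: $\theta\ge\theta_0$.}
Set
\[
 \mu=\zeta,\qquad b_0=\frac{c}{\mu\varphi(\theta)},\qquad b=\lceil b_0\rceil,\qquad
 n=\lfloor(1-\zeta)Kb_0\rfloor,\qquad \xi=\zeta\theta_0 .
\]
Since $\varphi(\theta)\le\log(1/\theta_0)\le c$, we have $b_0\ge1$. Hence $n\ge(1-2\zeta)Kb_0\ge Kb/4$, and \eqref{eq:search-conditions} holds with $\beta=\beta_0$. By \eqref{eq:balance}, $\mu JKb_0=L+R$.

We check that $(\mu,\theta,b)$ is $\beta_0$-ambiguous. Under $\Ber(\mu)$, let $\kappa\ge0$ and $\sigma^2$ be the mean and variance of the log-likelihood ratio of $\Ber(\mu)$ to $\Ber(\theta\mu)$ for one sample. Using $\log(1+u)\le u$, $\mu\le1/2$, and $(1-\theta)^2\le2\varphi(\theta)$, we get
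\begin{align*}
 \kappa&=\mu\log\frac1\theta+(1-\mu)\log\frac{1-\mu}{1-\theta\mu}
 \le\mu\varphi(\theta)+\frac{\mu^2(1-\theta)^2}{1-\theta\mu}
 \le(1+4\zeta)\mu\varphi(\theta),\\
 \sigma^2&=\mu(1-\mu)\log^2\Big(1+\frac{1-\theta}{\theta(1-\mu)}\Big)
 \le\frac{4\mu\varphi(\theta)}{\theta_0^2}.
\end{align*}
A prefix shorter than $b$ has length at most $b_0$, so its log-likelihood ratio has mean at most $(1+4\zeta)c$. By Kolmogorov's maximal inequality, the probability that some such prefix has log-likelihood ratio above $(1+5\zeta)c$ is at most $b_0\sigma^2/(\zeta c)^2\le\zeta/16$. This proves ambiguity.

Next we check \eqref{eq:stage-conditions}. We have $kJ\le F$ and $Jn\xi\le(L+R)\theta_0\le L$. Since $\lambda=\zeta^2\theta_0\beta_0/8$ and $\log c\le\zeta c$,
\[
 \log\frac1{\zeta\lambda}=(1+5\zeta)c+\log\frac{8}{\zeta^3\theta_0}\le(1+6\zeta)c ,
\]
and the last condition follows from $J\le J_1$.

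Lemma~\ref{lem:stages} now gives $L^\star\le(1+\zeta)\theta(1-\zeta)(L+R)\le L$ and
\[
 \Reg_T\ge(1-5\zeta)(1-2\zeta)(1-\theta)(L+R)\ge(1-7\zeta)R .
\]
If $J=J_1$, then $R\ge(1-7\zeta)R^\star$, which gives the first alternative in \eqref{eq:goal}. If $J=J_0$, then $\Gamma\ge M/C'$, and \eqref{eq:rate-bounds} gives $R\ge\max\{\sqrt{2L\Gamma},\Gamma/\log(1/\theta_0)\}$. This gives the second alternative.

\paragraph{Case 2: $\theta<\theta_0$.}
Here we use noiseless losses. The triple $(1,0,1)$ is $1$-ambiguous, because only the empty prefix is involved. We apply Lemma~\ref{lem:stages} to this triple, with $J'$ stages and
\[
 n=\lfloor(1-\zeta)K\rfloor,\qquad
 \xi=\frac{L}{L+R^\star},\qquad
 J'=\min\Big\{J_0,\Big\lfloor\frac{(1-\zeta)R^\star}{K}\Big\rfloor\Big\}.
\]
Since $\Gamma\le K\Lambda$, we have $\xi\le\theta<\theta_0\le\zeta$. If $J'=0$, the first alternative in \eqref{eq:goal} is trivial, so assume $J'\ge1$.

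We have $J'n\xi\le R^\star\xi\le L$ and $\lambda=\zeta\xi/8$. The choice of $\theta_0$ gives $\zeta\log(1/\xi)\ge\log(8e/\zeta^2)$, and hence
\[
 (1-\zeta)\log\frac1{\zeta\lambda}\le\log\frac8{\zeta^2}+(1-\zeta)\log\frac1\xi\le\log\frac1\xi-1\le\varphi(\xi).
\]
Because $(L+R^\star)\varphi(\xi)=K\Lambda$, it follows that $J'\log(1/(\zeta\lambda))\le R^\star\varphi(\xi)/K\le\Lambda$. So \eqref{eq:stage-conditions} holds, and the lemma gives $L^\star\le L$ and $\Reg_T\ge(1-7\zeta)KJ'$.

If $J'<J_0$, this regret is at least $(1-8\zeta)R^\star-K$. If $J'=J_0$, it is at least $KJ_0/2$. In that case, $\varphi(\theta)\ge1$ and \eqref{eq:balance} give $L\le\Gamma\le cKJ_0$. Together with $M\le C'KJ_0$, this yields the second alternative in \eqref{eq:goal}.
\end{proof}

\section{Matching Upper Bounds}
\label{sec:upper}

We give one algorithm for each term of Theorem~\ref{thm:lower}. We first delete the states that no policy can reach, so that $\mathcal X$ contains a strictly positive vector.

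\subsection{The Exact Constant via the Bose--Einstein Entropy}

The log-barrier is unbounded, so its analysis moves the comparator into the interior of $\mathcal X$. When $L$ is a power of $T$, that step loses a constant factor in the exponent of $T/L$. We instead use the Bose--Einstein entropy
\[
 h(u)\triangleq(1+u)\log(1+u)-u\log u,
 \qquad
 \Psi(x)\triangleq-\sum_ih(x_i/\gamma).
\]
The function $h$ is increasing and concave, with $0\le h(u)\le1+\log(1+u)$. The curvature of $\Psi$ in coordinate $i$ is $1/(x_i(x_i+\gamma))$. Thus $\Psi$ behaves like the log-barrier above the scale $\gamma$, but it is bounded. Algorithm~\ref{alg:ftrl} solves one convex program of polynomial size per episode.

\begin{algorithm2e}[t]
\caption{Follow-the-Regularized-Leader with the Bose--Einstein Entropy}
\label{alg:ftrl}
\DontPrintSemicolon
\KwIn{loss bound $L$, number of episodes $T$, accuracy $\zeta\in(0,1]$.}
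Set $\gamma=\frac{\zeta L}{SAT}$, $\Gamma=SA\log\big(e+\frac{eHT}{\zeta L}\big)$, $\eta=\rr(L,\Gamma)/L$, and $\Lhat_0=0$\;
\For{$t=1,\ldots,T$}{
 Run a policy with occupancy vector $x_t=\arg\min_{x\in\mathcal X}\{\eta\ip{x}{\Lhat_{t-1}}+\Psi(x)\}$\;
 Let $\ellhat_{t,i}=\ell_{t,i}\ind\{i\text{ is visited}\}/x_{t,i}$ and $\Lhat_t=\Lhat_{t-1}+\ellhat_t$\;
}
\end{algorithm2e}

\begin{theorem}
\label{thm:upper}
In every MDP and against every adversary with $L^\star\le L$, Algorithm~\ref{alg:ftrl} satisfies
\[
 \Reg_T\le(1+\zeta)\,\rr\Big(L,\,SA\log\Big(e+\frac{eHT}{\zeta L}\Big)\Big).
\]
\end{theorem}

\begin{proof}
Since $h'(0+)=\infty$, every $x_t$ is strictly positive. Let $\Phi_t$ be the minimum value in the definition of $x_t$. First-order optimality gives
\[
 \Phi_{t+1}-\Phi_t\ge\min_{z\ge0}\big\{\eta\ip{z}{\ellhat_t}+B_\Psi(z,x_t)\big\}.
\]
This minimum separates over coordinates. For $s>0$, we have $\min_{u\ge0}\{su-h(u)\}=\log(1-e^{-s})$, attained where $s=h'(u)=\log(1+1/u)$. Apply this at $s=h'(x_{t,i}/\gamma)$ and at $s+\gamma\eta\ellhat_{t,i}$, and subtract. We obtain
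\[
 \Phi_{t+1}-\Phi_t\ge\sum_i\log\Big(1+\frac{x_{t,i}}\gamma\big(1-e^{-\gamma\eta\ellhat_{t,i}}\big)\Big).
\]
Each summand is concave in $\ellhat_{t,i}$ and vanishes at zero. Pair $i$ is visited with probability $x_{t,i}$, and $\ell_{t,i}\le1$. Writing $u_i=\gamma\eta/x_{t,i}$, we get
\begin{align*}
 \Et[\Phi_{t+1}-\Phi_t]
 &\ge\sum_ix_{t,i}\ell_{t,i}\log\Big(1+\eta\,\frac{1-e^{-u_i}}{u_i}\Big)\\
 &\ge\log(1+\eta)\sum_ix_{t,i}\ell_{t,i}\Big(1-\frac{u_i}2\Big)
 \ge\log(1+\eta)\Big(\Et[Y_t]-\frac{\gamma\eta SA}2\Big).
\end{align*}
The second step uses $\log(1+a\eta)\ge a\log(1+\eta)$ for $a\in[0,1]$, and $1-e^{-u}\ge u-u^2/2$.

Since $\sum_ix_i\le H$ on $\mathcal X$, Jensen's inequality gives $\Phi_1\ge-SA\,h(H/(SA\gamma))\ge-\Gamma$. Since $\Psi\le0$ and the estimates are unbiased, $\E[\Phi_{T+1}]\le\eta L^\star$. Summing over $t$ therefore gives
\[
 \Reg_T\le\frac{\eta L^\star+\Gamma}{\log(1+\eta)}-L^\star+\frac{\zeta\eta L}2 .
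\]
The right side increases with $L^\star$. Replace $L^\star$ by $L$, and use \eqref{eq:variational} with $\eta L=\rr(L,\Gamma)$.
\end{proof}

\begin{corollary}
\label{cor:sharp}
Let $R=\rr(L,SA\Lambda)$. Along any sequence of parameters with $H\ge3D+1$, $\log H=o(\Lambda)$, $\Lambda=o(S/D^2)$, and $SA=o(R)$,
\[
 \Big(1-\frac1A-o(1)\Big)R\le\Val(L,T)\le(1+o(1))R .
\]
In particular, if also $A\to\infty$ and $SA\Lambda=o(L)$, then $\Val(L,T)=(1+o(1))\sqrt{2SAL\log(T/L)}$.
\end{corollary}

\begin{proof}
The hypotheses imply $\Lambda\to\infty$ and $S/D^2\to\infty$. For fixed $\zeta$, the logarithm in Theorem~\ref{thm:upper} is $(1+o(1))\Lambda$. For fixed $\varepsilon$, the second term in Theorem~\ref{thm:lower} eventually exceeds $R$ by \eqref{eq:rate-bounds}, and the first is at least $(1-\varepsilon)(1-1/A)R-o(R)$. Let $\zeta,\varepsilon\to0$. The final claim follows from \eqref{eq:rate-bounds}.
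\end{proof}

The condition $SA=o(R)$ is automatic when $L\ge SA$. The corollary does not need an exponential number of episodes: it applies, for example, to $A=S$, $H=4$, $L=S^3$, and $T=S^4$.

\subsection{Regret Independent of $T$ via Fixed-Point Sampling}

Our lower bound stops growing once the sources are used up. To show that the minimax regret stops growing too, we run exponential weights over the set $\Pi$ of deterministic policies.

Following the fixed-point principle of \citet{zhang2026mab} and \citet{zhang2026graph}, we discount a policy according to how much it relies on rarely visited pairs. Given weights $p\in\Delta(\Pi)$ and a positive guess $z$ of the visit probabilities, define
\begin{equation}
 w_\pi(z)\triangleq\frac{p_\pi}{1+\eta\sum_ix_i^\pi/z_i},
 \qquad
 y(z)\triangleq\sum_{\pi\in\Pi}w_\pi(z)\,x^\pi .
 \label{eq:fixed}
\end{equation}
We want the guess to agree with its outcome, $z\approx y(z)$. Agreement within a factor of two suffices, and Algorithm~\ref{alg:free} reaches it by repeated halving.

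\begin{algorithm2e}[t]
\caption{Exponential Weights over Policies with Fixed-Point Sampling}
\label{alg:free}
\DontPrintSemicolon
Set $\Gamma_0=S^2A\log A$ and $\Lhat_0=0$\;
\For{$t=1,2,\ldots$}{
 Let $\eta_t=\frac1{4SA}\sqrt{\Gamma_0/(\Gamma_0+\sum_{s<t}Y_s)}$, $\delta_t=\frac1{SAt^2}$, and $p_\pi\propto\exp(-\eta_t\ip{x^\pi}{\Lhat_{t-1}})$\;
 Set $z_i=1$ for all $i$, and use \eqref{eq:fixed} with $\eta=\eta_t$\;
 \lWhile{some $i$ has $z_i>y_i(z)+\delta_t$}{halve $z_i$}
 Let $w=w(z)$, $y=y(z)$, and $Z_t=\sum_\pi w_\pi$, and run a policy drawn from $w/Z_t$\;
 Let $\ellhat_{t,i}=Z_t\ell_{t,i}\ind\{i\text{ is visited}\}/(y_i+\delta_t)$ and $\Lhat_t=\Lhat_{t-1}+\ellhat_t$\;
}
\end{algorithm2e}

\begin{theorem}
\label{thm:free}
Without knowing $L^\star$ or $T$, Algorithm~\ref{alg:free} satisfies
\[
 \Reg_T=\order\big(S\sqrt{AL^\star\log A}+S^2A\log A\big).
\]
\end{theorem}

\begin{proof}
Halving a coordinate of $z$ can only decrease $y(z)$. The loop therefore preserves the inequalities $z_i\ge(y_i(z)+\delta_t)/2$, which hold initially. It stops after at most $SA\log_2(2/\delta_t)$ halvings, with $(y_i+\delta_t)/2\le z_i\le y_i+\delta_t$ for all $i$. The lower bound on $z_i$ gives
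\begin{equation}
 0\le1-Z_t=\sum_\pi(p_\pi-w_\pi)=\eta_t\sum_i\frac{y_i}{z_i}\le2\eta_tSA .
 \label{eq:defect}
\end{equation}
The upper bound gives $g_\pi\triangleq\ip{x^\pi}{\ellhat_t}\le\sum_ix_i^\pi/z_i$. Using $-\log a\ge1-a$ and $1-e^{-u}\ge u/(1+u)$, we obtain
\[
 M_t\triangleq-\frac1{\eta_t}\log\sum_\pi p_\pi e^{-\eta_tg_\pi}
 \ge\sum_\pi\frac{p_\pi g_\pi}{1+\eta_tg_\pi}
 \ge\sum_\pi w_\pi g_\pi=\ip{y}{\ellhat_t}.
\]
Pair $i$ is visited with probability $y_i/Z_t$. Hence $\Et[\ellhat_{t,i}]\le\ell_{t,i}$ and
\begin{equation}
 \Et[M_t]\ge\sum_i\frac{y_i^2\ell_{t,i}}{y_i+\delta_t}\ge\ip{y}{\ell_t}-SA\delta_t=Z_t\Et[Y_t]-\frac1{t^2}.
 \label{eq:progress}
\end{equation}

Define $f_t(\eta)=-\eta^{-1}\log\big(|\Pi|^{-1}\sum_\pi e^{-\eta\ip{x^\pi}{\Lhat_t}}\big)$, which is nonincreasing in $\eta$ by the power mean inequality. We have $M_t=f_t(\eta_t)-f_{t-1}(\eta_t)$, and $\eta_t$ is nonincreasing. So for every $\pi\in\Pi$,
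\[
 \sum_{t=1}^TM_t\le f_T(\eta_T)\le\ip{x^\pi}{\Lhat_T}+\frac{S\log A}{\eta_T}.
\]
Let $V=\sum_{t\le T}Y_t$. Then $S\log A/\eta_T\le4\sqrt{\Gamma_0(\Gamma_0+V)}$. Since $Y_t\le S\le\Gamma_0$, we also have $2SA\sum_t\eta_tY_t\le\sqrt{\Gamma_0V}$. Combining these bounds with \eqref{eq:defect}, \eqref{eq:progress}, and Jensen's inequality gives
\[
 \E[V]\le L^\star+5\sqrt{\Gamma_0(\Gamma_0+\E[V])}+2 .
\]
Solving for $\E[V]$ yields $\Reg_T=\order(\sqrt{\Gamma_0L^\star}+\Gamma_0)$.
\end{proof}

Algorithm~\ref{alg:free} enumerates up to $A^S$ policies. It is needed only when $HT/L\ge A^S$, because otherwise Theorem~\ref{thm:upper} gives a bound of the same order or better.

\begin{corollary}
\label{cor:free}
There is a universal constant $C$ such that, if $H\ge3D+1$ and $S\ge CD^2$, then for every $L>0$,
\[
 \frac1C\Big(\frac{S\sqrt{AL}}D+\frac{S^2A}{D^2}\Big)
 \le\sup_T\Val(L,T)\le
 C\big(S\sqrt{AL\log A}+S^2A\log A\big).
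\]
\end{corollary}

\begin{proof}
Let $T\to\infty$ in Theorem~\ref{thm:lower} with $\varepsilon=1/2$, and apply Theorem~\ref{thm:free}.
\end{proof}

The case $L^\star=0$ is different. The learner can always choose a policy that never visits a pair on which a positive loss has been seen, since the optimal policy is one such choice. It then pays at most once for each pair, so its regret is at most $SA$. Allowing the best policy any positive loss thus raises the regret over unbounded $T$ by a factor of nearly $S$.

\section{Conclusion}

Logarithm-free first-order regret does not extend from multi-armed bandits to MDPs. In the range covered by our theorems, the minimax regret grows like $\sqrt{2SAL\log(T/L)}$, and it levels off near $S\sqrt{AL}$ once $\log(T/L)$ is nearly linear in $S$. A random initial state is enough to cause this behavior.

Several smaller gaps remain. For fixed $A$, our lower and upper bounds involve $S(A-1)$ and $SA$, respectively. The upper bound has $\log(HT/L)$ where the lower bound has $\log(T/L)$. The leading terms in Corollary~\ref{cor:free} differ by a factor $D\sqrt{\log A}$. Finally, the exact constant is proved for adaptive adversaries and a learner that knows $L$ and $T$. We do not know the constant for oblivious adversaries.

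\section*{AI Disclosure}
This manuscript, including its proofs, was produced by an AI system.

\appendix

\section{Omitted Details in Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:network}}
\label{app:network}

\begin{proof}
The MDP is a butterfly network followed by disjoint trees. Whenever a state has fewer than $A$ successors, its surplus actions duplicate one of its transitions. Choose integers $w$ and $u$ with
\[
 \frac{\alpha S}{16D}<W\triangleq2^w\le\frac{\alpha S}{8D},
 \qquad
 \frac{2D}\alpha\le2^u<\frac{4D}\alpha .
\]
Then $F\triangleq2^{w-u}>\alpha^2S/(64D^2)\ge1$.

\emph{Butterfly.} Layers $0,\ldots,2D$ are copies of $\{0,1\}^w$. Split the $w$ positions into $2D$ consecutive blocks, possibly empty, each of length at most $\lfloor\log_2A\rfloor$. This is possible because $2D\lfloor\log_2A\rfloor\ge D\log_2A\ge w$. An action in layer $l-1$ overwrites block $l$ with any desired value. The sources are the $F$ strings in layer $0$ whose first $u$ bits are zero. We call the states of layer $2D$ \emph{hubs}.

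\emph{Trees.} Let $P=\lfloor(1-\alpha/2)S(A-1)/(AW)\rfloor$, so that $1\le P\le A^D$. Each hub is the root of its own tree, whose levels have sizes $\lceil P/A^l\rceil$ for $l=D,D-1,\ldots,0$. Each level is between $1$ and $A$ times as large as the previous one, so every internal state can be given between $1$ and $A$ children. The MDP has $3D+1$ layers, and its number of states is at most
\[
 2DW+W\Big(\frac{PA}{A-1}+D+1\Big)\le4DW+\Big(1-\frac\alpha2\Big)S\le S .
\]
Its number of arms is $K=WPA\ge(1-\alpha/2)S(A-1)-WA\ge(1-\alpha)S(A-1)$.

\emph{Routes.} The sequence of states from a source to an arm is unique, and we fix one sequence of actions that realizes it. Let $t_l$ be the total length of the first $l$ blocks. In layer $l\le2D$, the route from source $\sigma$ through hub $v$ is at the string formed by the first $t_l$ bits of $v$ and the last $w-t_l$ bits of $\sigma$.

Fix a source $\sigma$ with no assigned route, and draw an arm uniformly. Its hub is uniform on $\{0,1\}^w$. The route can meet the assigned route of another source $\sigma'$ in layer $l$ only if $\sigma$ and $\sigma'$ agree on their last $w-t_l$ bits. In that case they meet with probability $2^{-t_l}$. There is no such $\sigma'$ when $t_l\le u$, and there are fewer than $2^{t_l-u}$ otherwise. The probability of a meeting in one of the layers $1,\ldots,2D$ is therefore at most $2D\cdot2^{-u}\le\alpha$. Routes through different hubs do not meet afterwards. Hence at least $(1-\alpha)K$ routes from $\sigma$ avoid all assigned routes.
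\end{proof}

\subsection{Proof of Lemma~\ref{lem:search}}
\label{app:search}

\begin{proof}
We first analyze a different prior, under which each arm is good independently with probability $p=k/K\le\zeta/8$. If the searcher sees a transcript that is impossible under the original prior, we let it stop. Draw the sequence of samples of each arm in advance.

Call an arm \emph{plain} if each prefix of its sequence of length less than $b$ is at least $\beta$ times as likely under $\Ber(\theta\mu)$ as under $\Ber(\mu)$. Arms fail to be plain independently, each with probability at most $\zeta/8+p\le\zeta/4$. By a Chernoff bound, at most $\zeta K/2$ arms fail, except with probability $e^{-\zeta K/12}\le e^{-\rho k/4}$.

Let $U$ be the set of arms that are pulled fewer than $b$ times and whose observed samples are at least $\beta$ times as likely under $\Ber(\theta\mu)$ as under $\Ber(\mu)$. This set is determined by the searcher's transcript. Since $n\le(1-\zeta)Kb$, at least $\zeta K$ arms are pulled fewer than $b$ times. Therefore $|U|\ge\zeta K/2$, except with probability $e^{-\rho k/4}$.

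The likelihood of a transcript is a product of one factor for each arm and a factor that does not depend on which arms are good. So, given the transcript, the arms are good independently. The status of an arm in $U$ has not been revealed, and its posterior probability of being good is at least $p\beta/(1-p+p\beta)\ge p\beta$. When $|U|\ge\zeta K/2$, the number of good arms in $U$ thus has conditional mean at least $\zeta\beta k/2=2\rho k$. By a second Chernoff bound, it is below $\rho k$ with conditional probability at most $e^{-\rho k/4}$.

Under the independent prior, the conclusion of the lemma therefore fails with probability at most $2e^{-\rho k/4}$. The original prior is the independent prior conditioned on exactly $k$ arms being good. This event has probability at least $1/(4k)$: the number of good arms is below $2k$ with probability at least $1/2$ by Markov's inequality, and $k$ is its most likely value. The failure probability under the original prior is at most $8ke^{-\rho k/4}\le\zeta$.
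\end{proof}

\end{document}
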